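# THE EQUIVALENCE OF SEPARATION AND OPTIMIZATION BY STRETCHING SIMPLICES

Claude

*Autonomous unpublished manuscript*

Grötschel, Lovász and Schrijver proved that weak separation and weak optimization are polynomially equivalent for convex bodies given with concentric inner and outer balls. We give a short, self-contained proof, including the bit complexity. It uses a variant of the simplices method of Yamnitsky and Levin in which each step multiplies the edges at one vertex by fractions with the fixed denominator $6n^4$. The numbers then stay short in exact arithmetic, and no analysis of precision is needed. The price is a larger, but still polynomial, number of steps.

## 0. Introduction

Two basic questions can be asked about a convex body $K$: where a given linear function is largest on $K$, and whether a given point can be cut off from $K$ by a hyperplane. The main theorem of Grötschel, Lovász and Schrijver [1981], their Theorem (3.1), concerns bodies with known inner and outer balls. It says that the approximate form of one question can be answered in polynomial time if and only if that of the other can. Karp and Papadimitriou [1982] obtained related results for polyhedra, and the full theory is in Grötschel, Lovász and Schrijver [1988].

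The original proof uses the ellipsoid method of Shor [1970], Yudin and Nemirovskii [1976] and Khachiyan [1979]. Most of its length is spent on arithmetic. The update contains a square root, so the ellipsoids are rounded and then enlarged to compensate. To justify this, one bounds the matrices and their inverses and carries the errors through both the containment estimate and the volume estimate.

Yamnitsky and Levin [1982], building on A. Yu. Levin [1965], showed that simplices can replace ellipsoids. Theirs is the simplest geometric argument for the purpose that we know, and it is the closest predecessor of ours. It removes the square roots, but not the problem of long numbers. Bartels [1995] showed that in exact rational arithmetic the method may need exponential space, and restored polynomiality by adding a rounding procedure. L. A. Levin [2021], treating integer systems of inequalities, stores the simplex through non-negative combinations of the constraints, so that rounding cannot lose solutions. He rounds the step parameter and the stored matrix, and adds a second kind of step for simplices with very long edges. An exact-arithmetic ellipsoid method for explicit linear systems was given by Ursic [1982]. Faster cutting plane methods, such as that of Vaidya [1996], need considerably more analysis.

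The point of this paper is that the step can be chosen so that long numbers never arise. As in the method of Yamnitsky and Levin, we keep one vertex and rescale the edges issuing from it. We replace their factors by a linear expression with integer numerator and fixed denominator. The cutting plane then only selects one of finitely many moves, and its coefficients never enter the coordinates of the simplex. Containment follows from one quadratic inequality, the decrease in volume follows because a negative integer is at most $-1$, and the numbers grow by $O(\log n)$ digits per step. No vertex or cutting plane is ever rounded, no matrix is inverted, and there is no perturbation to estimate.

This step and its analysis are our contribution. We have not seen them elsewhere, although we know Bartels' report only from its abstract. The reductions in Chapter 3 use known ideas, credited there. We do not compete in speed: the number of steps is $O(n^5)$ times a logarithm, against $O(n^3)$ for Yamnitsky and Levin and $O(n^2)$ for ellipsoids.

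Chapter 1 states the problems, Chapter 2 describes and analyses the method, and Chapter 3 obtains each direction of the theorem from a single run of it. None of the cited results is used in the proofs.

## 1. Formulation of the problems and the result

We use the definitions of Grötschel, Lovász and Schrijver [1981]. Write $\|x\|$ for the euclidean norm, $d(y,K)$ for the euclidean distance from $y$ to $K$, and $S(a,\rho)$ for the closed ball with centre $a$ and radius $\rho$. The norms $\|x\|_1$ and $\|x\|_\infty$ are used where we need a rational number. Volume is denoted by $\mu$.

A *convex body* is a compact convex set $K\subseteq\mathbf R^n$, given together with $n$, a rational point $a_0$ and rational numbers $0<r\le R$ such that

$$S(a_0,r)\subseteq K\subseteq S(a_0,R). \tag{1}$$

The two problems are as follows.

(2) *Weak optimization.* For given $c\in\mathbf Q^n$ and rational $\varepsilon>0$, produce $y\in\mathbf Q^n$ with $d(y,K)\le\varepsilon$ and $c^Tx\le c^Ty+\varepsilon$ for all $x\in K$.

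(3) *Weak separation.* For given $y\in\mathbf Q^n$ and rational $\varepsilon>0$, either assert correctly that $d(y,K)\le\varepsilon$, or produce $c\in\mathbf Q^n$ with $\|c\|\ge1$ and $c^Tx\le c^Ty+\varepsilon$ for all $x\in K$.

For a class $\mathcal K$ of encoded convex bodies, an input consists of the code of some $K\in\mathcal K$, which includes $n,a_0,r,R$, together with the given vector and $\varepsilon$. Numbers are written in binary. An algorithm is *polynomial* if its number of bit operations is bounded by a polynomial in the input length. In particular, the dependence on the accuracy must be polynomial in $|\log\varepsilon|$.

We shall prove that (2) has a polynomial algorithm on $\mathcal K$ exactly when (3) has one.

## 2. The method of stretched simplices

The geometric idea is the following. A hyperplane through the centroid cuts a simplex into two parts, one of which is to be kept. Fix the vertex lying deepest in that part. Shorten the edges running from it to the discarded side and lengthen the others, by amounts proportional to the distances of their endpoints from the hyperplane. To first order, the new simplex contains the kept part. Its volume is smaller, because the signed distances of all the vertices sum to zero and the fixed vertex has no edge to lengthen. This gain is large enough to let us increase every factor slightly, which both absorbs the second-order term and puts the factor on a fixed grid.

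Here is the exact step. Put

$$Q=6n^4 .$$

Let $T$ be a full-dimensional simplex in $\mathbf R^n$ with centroid $y$, and let $g\ne0$ be a vector. Number the vertices $v_0,\dots,v_n$ so that $g^Tv_0$ is least. Then $g^T(y-v_0)>0$. Define

$$u_i=2n\,\frac{g^T(y-v_i)}{g^T(y-v_0)}\qquad(i=0,\dots,n), \tag{1}$$

$$s_i=1+\frac{\lceil u_i\rceil+1}{Q},\qquad v_i'=v_0+s_i(v_i-v_0)\qquad(i=1,\dots,n). \tag{2}$$

The new simplex $T'$ has vertices $v_0,v_1',\dots,v_n'$.

The numbers $u_0,\dots,u_n$ have sum $0$, and the largest is $u_0=2n$. Therefore

$$u_1+\dots+u_n=-2n,\qquad |u_i|\le 2n^2. \tag{3}$$

Since $2n^2+1\le Q/2$, we have $\frac12\le s_i\le\frac32$. In particular $T'$ is full-dimensional.

**(2.1) Lemma.** *If $x\in T$ and $g^Tx\le g^Ty$, then $x\in T'$.*

**Proof.** By (3), $u_i<Q$ and $u_i(u_i+1)\le Q$. Hence for $i\ge1$,

$$s_i\Bigl(1-\frac{u_i}{Q}\Bigr)\ge\Bigl(1+\frac{u_i+1}{Q}\Bigr)\Bigl(1-\frac{u_i}{Q}\Bigr)=1+\frac{Q-u_i(u_i+1)}{Q^2}\ge1. \tag{4}$$

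Write $x=\sum_{i=0}^n\lambda_iv_i$ as a convex combination. By (1), the hypothesis $g^Tx\le g^Ty$ says that $\sum_{i=0}^n\lambda_iu_i\ge0$. So (4) gives

$$\sum_{i=1}^n\frac{\lambda_i}{s_i}\le\sum_{i=0}^n\lambda_i\Bigl(1-\frac{u_i}{Q}\Bigr)\le1,$$

where the added term with $i=0$ is non-negative. As $x=v_0+\sum_{i=1}^n(\lambda_i/s_i)(v_i'-v_0)$, this shows $x\in T'$. ∎

**(2.2) Lemma.** $\mu(T')\le e^{-1/Q}\mu(T)$.

**Proof.** The integer $m=\sum_{i=1}^n(\lceil u_i\rceil+1)$ is strictly less than $\sum_{i=1}^n(u_i+2)$, which is $0$ by (3). Thus $m\le-1$. Using $s_i\le e^{s_i-1}$ we get

$$\mu(T')/\mu(T)=s_1\cdots s_n\le e^{m/Q}\le e^{-1/Q}.\qquad∎$$

**(2.3) Lemma.** *If the coordinates of the vertices of $T$ are integer multiples of $1/q$, of absolute value at most $M$, then those of $T'$ are integer multiples of $1/(qQ)$, of absolute value at most $2M$.*

**Proof.** We have $v_i'=s_iv_i+(1-s_i)v_0$, where $Qs_i$ is an integer and $s_i+|1-s_i|\le2$. ∎

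We now iterate the step. The *method with radii $R$ and $\rho$* takes a positive integer $R$ and a rational number $\rho$ with $0<\rho\le R$. It runs for

$$N=nQ\,\bigl\lceil\log_2(2nR/\rho)\bigr\rceil \tag{5}$$

steps, starting from

$$T_0=\{x\in\mathbf R^n\mid x_1,\dots,x_n\ge-R,\ \ x_1+\dots+x_n\le nR\}.$$

This simplex contains $S(0,R)$. Its vertices are $p=(-R,\dots,-R)^T$ and the points $p+2nRe_j$, where $e_1,\dots,e_n$ are the unit vectors, so its volume is $(2nR)^n/n!$.

In step $k=0,\dots,N-1$ the method announces the centroid $y_k$ of $T_k$ and receives an arbitrary *reply* $g_k\in\mathbf Q^n$. It forms $T_{k+1}=T_k'$ by (1) and (2) with $g=g_k$. If $g_k=0$, it puts $T_{k+1}=T_k$.

**(2.4) Theorem.** *Whatever the replies, the following hold.*

(a) *Every ball $B\subseteq S(0,R)$ of radius $\rho$ contains a point $x$ such that $g_k^Tx\ge g_k^Ty_k$ for some $k<N$.*

(b) *The length of $y_k$ is bounded by a polynomial in $n$, $\log R$ and $k$. Step $k$ takes time polynomial in these quantities and the length of $g_k$.*

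**Proof.** (a) Suppose that $g_k^Tx<g_k^Ty_k$ for all $x\in B$ and all $k<N$. Then no $g_k$ is zero, and $B\subseteq T_N$ by Lemma (2.1). If $b$ is the centre of $B$, then $B$ contains the simplex with vertices $b,b+\rho e_1,\dots,b+\rho e_n$. Lemma (2.2) and (5) now give the contradiction

$$\frac{\rho^n}{n!}\le\mu(T_N)\le e^{-N/Q}\,\frac{(2nR)^n}{n!}<\frac{\rho^n}{n!}.$$

(b) By Lemma (2.3), the coordinates of the vertices of $T_k$ are integer multiples of $Q^{-k}$, of absolute value at most $2^{k+1}nR$. The point $y_k$ is the average of these vertices. A step evaluates (1) and (2) once, exactly, from the vertices and $g_k$. ∎

The bound on the length of $y_k$ does not involve the replies. So a subroutine whose answers are much longer than its questions cannot make the numbers blow up from step to step.

## 3. Equivalence of optimization and separation

**(3.1) Theorem** (Grötschel, Lovász and Schrijver [1981]). *For every class $\mathcal K$ of convex bodies in the sense of Chapter 1, weak optimization has a polynomial algorithm if and only if weak separation has one.*

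**Proof.** Translating $K$ and increasing $R$, we may assume that $a_0=0$ and that $R$ is an integer.

(I) *From separation to optimization.* Let SEP be a polynomial algorithm for weak separation, and let $c$ and $\varepsilon$ be given. Put

$$t=\min\Bigl\{1,\ \frac{\varepsilon}{2R(1+\|c\|_1)}\Bigr\},\qquad\delta=\frac{tr}{3},$$

so that $\delta\le\varepsilon$ and $\delta\le R$. Run the method with radii $R$ and $\delta$. In step $k$, call SEP on $y_k$ with tolerance $\delta$.

- If SEP asserts that $d(y_k,K)\le\delta$, call $k$ *accepted* and reply $g_k=-c$.
- Otherwise, reply with the vector $g_k$ that SEP returns.

At the end, output a point $y_k$ for which $c^Ty_k$ is largest among the accepted $k$.

Let $x^*$ maximize $c^Tx$ on $K$. It suffices to find an accepted $k$ with $c^Ty_k\ge c^Tx^*-\varepsilon$. Put $b=(1-t)x^*$. By convexity,

$$S(b,3\delta)=(1-t)x^*+t\,S(0,r)\subseteq K.$$

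Every point $x$ of this ball is within $2tR$ of $x^*$, and so satisfies $c^Tx\ge c^Tx^*-\varepsilon$.

Theorem (2.4)(a) gives a point $x\in S(b,\delta)$ and an index $k$ with

$$g_k^Tx\ge g_k^Ty_k. \tag{1}$$

If $k$ were not accepted, we would have $\|g_k\|\ge1$. The point $x'=x+2\delta g_k/\|g_k\|$ would lie in $K$ and satisfy $g_k^Tx'\ge g_k^Ty_k+2\delta$, contrary to the guarantee of SEP. So $k$ is accepted, and (1) reads $c^Ty_k\ge c^Tx$. Hence $c^Ty_k\ge c^Tx^*-\varepsilon$, as required.

(II) *From optimization to separation.* Let OPT be a polynomial algorithm for weak optimization, and let $y$ and $\varepsilon$ be given. Put

$$\delta=\varepsilon/3,\qquad D=\|y\|_1+R+\delta,\qquad\rho=\delta/D<1.$$

Run the method with radii $2$ and $\rho$. The announced points now serve as objective vectors, and we denote them by $c_k$. In step $k$, call OPT on $c_k$ with tolerance $\delta$, obtaining a point $z_k$.

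- If $c_k^T(y-z_k)>\delta$, stop and output $c_k/\|c_k\|_\infty$.
- Otherwise, reply $g_k=z_k-y$.

If all $N$ steps pass without stopping, assert that $d(y,K)\le\varepsilon$.

If we stop in step $k$, then $c_k\ne0$ and

$$c_k^Tx\le c_k^Tz_k+\delta<c_k^Ty\qquad\text{for all }x\in K.$$

The output satisfies the same strict separation and has euclidean norm at least $1$, so it is a correct answer.

Suppose that we never stop, although $d(y,K)>\varepsilon$. Let $w$ be the unit vector pointing to $y$ from its nearest point in $K$. Then $w^T(y-x)\ge d(y,K)>3\delta$ for all $x\in K$. Since $d(z_k,K)\le\delta$, we have $w^T(y-z_k)>2\delta$ and $\|y-z_k\|\le D$. Therefore, for every $c\in S(w,\rho)$ and every $k$,

$$c^T(y-z_k)>2\delta-\rho D=\delta\ge c_k^T(y-z_k).$$

This says that $g_k^Tc<g_k^Tc_k$. As $S(w,\rho)\subseteq S(0,2)$, it contradicts Theorem (2.4)(a). So the final assertion is correct.

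(III) *Running time.* In both parts, the radii and the tolerance $\delta$ have polynomial length, so $N$ is polynomial in the input length. By Theorem (2.4)(b), each question put to SEP or OPT has polynomial length. Each call therefore takes polynomial time and yields a reply of polynomial length. By Theorem (2.4)(b) again, each of the $N$ steps takes polynomial time. ∎

The sliding objective and the shrunken ball in (I) are standard; the original proof uses the former, together with a cone in place of the latter. Part (II) replaces the passage to polar bodies in that proof by a direct search among objective vectors. Cuts of essentially this form were used by Ioannou, Travaglione and Cheung [2006]. Part (II) makes no use of the inner radius $r$, and it is known that none is needed in this direction (see Chapter 4 of Grötschel, Lovász and Schrijver [1988]).
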